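\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\so}{\mathfrak{so}}

\title{Two-row randomized surrounding methods mix\\ at the Kaczmarz rate, up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized surrounding method reflects a point through the hyperplanes of a consistent system $Ax=b$, so that it moves on a sphere centered at the solution. Steinerberger suggested that this walk mixes slowly exactly when $A$ has small singular values. This is false for the original method. We prove it for every matrix of full column rank $n\ge3$ when each reflection uses a suitable random combination of two equations, a change that preserves the mean iteration matrix and the $O(n)$ cost of a step. With $\kappa=\|A\|_F/\sigma_{\min}(A)$, the spectral gap of the two-row walk lies between $1/(16\kappa^2)$ and $2/\kappa^2$. Its total variation mixing time on the sphere lies between constant multiples of $\kappa^2$ and $\kappa^2\log^2\kappa$. The product of the reflections is close to Haar distributed, apart from its determinant, after $O(n\kappa^2\log\kappa)$ steps. These results extend the spectral gap theorem for Kac's walk, up to a constant, and its mixing theorems, up to one logarithm, from an orthonormal basis to the rows of an arbitrary matrix.
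\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:axb}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
be a consistent system with solution $x_*$, where $A$ has full column rank $n\ge3$ and no zero row. Its scaled condition number is $\kappa=\|A\|_F/\sigma_{\min}(A)$, and $\kappa^2\ge n$.

The method of Kaczmarz \cite{Kacz} projects onto the hyperplanes of \eqref{eq:axb}. Strohmer and Vershynin \cite{SV} showed that $O(\kappa^2)$ random projections halve the error, and Needell and Ward \cite{NW} analyzed a version that uses two rows at a time. Reflections go back to Cimmino \cite{Cim}. Steinerberger \cite{St} observed that successive random reflections keep the iterate on a sphere around $x_*$, and that the average of $O(\kappa^2)$ such points again halves the error. Yin, Li and Zheng \cite{YLZ} proved linear convergence of this surrounding method when it is restarted after a fixed number of steps. Shao \cite{Sh1,Sh2} studied cyclic and block variants.

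The estimates of \cite{St,YLZ} use only the mean of a random reflection. They do not say whether the points really surround the solution. Steinerberger \cite[Section 3]{St} asked for the limiting distribution of the points and for the speed of convergence to it, and proposed the equivalence
\begin{equation}\label{eq:equiv}
\text{small singular values}\quad\Longleftrightarrow\quad\text{slow mixing on the sphere}.
\end{equation}
He established the implication from left to right. The converse fails for the original method: if $A=I$, the walk never leaves a set of $2^n$ points.

Quantitative mixing results of several kinds are available for related walks. Varj\'u's theorem \cite{Va} applies to any random walk on $SO(n)$, but its constants depend on $n$ and it takes a spectral gap in low degrees as input. Porod \cite{Po} treated reflections with uniformly distributed normals. The closest model to ours is Kac's walk \cite{Kac}, which rotates a random pair of coordinates by a random angle. Janvresse \cite{Ja} proved Kac's conjecture that its spectral gap has order $1/n$, and the exact gap was found in \cite{CCL,Ma}. On the sphere, Pillai and Smith \cite{PS17} showed that its total variation mixing time has order $n\log n$. On $SO(n)$, the bound $O(n^2\log n)$ is due to Oliveira \cite{Ol} in Wasserstein distance and to Pillai and Smith \cite{PS26} in total variation, and recent preprints \cite{Liu,Ji} remove the logarithm. Energy exchange models on general weighted graphs are studied in \cite{CQS}. In these works on Kac's walk and its relatives, the moves act on coordinates in one orthonormal basis, so that moves on disjoint pairs commute. The rows of a general matrix have no such property.

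In this paper, we show that two rows per step are enough to make \eqref{eq:equiv} true for every matrix. We reflect through a random combination of two equations, chosen so that the mean of the reflection is the same as in \cite{St,YLZ}. For this rule we prove that
\begin{itemize}
\item the spectral gap, on the sphere and on the orthogonal group, is $\kappa^{-2}$ up to absolute constants (Theorem \ref{th:gap});
\item the iterate is nearly uniform on the sphere after $O(\kappa^2\log^2\kappa)$ steps from any start, and every matrix needs order $\kappa^2$ steps from some start (Theorem \ref{th:sphere});
\item the product of the reflections is nearly uniform on its component of $O(n)$ after $O(n\kappa^2\log\kappa)$ steps (Theorem \ref{th:group}).
\end{itemize}
No incoherence, sparsity, genericity or arithmetic condition is imposed, and the bounds do not involve $m$. We also deduce the leading term of the convergence factor of the restarted two-row method for long cycles, and a gap for the original rule under a condition on the angles between the rows. The results concern the distribution of the points. They do not lower the order $\kappa^2$ of the number of steps needed to halve the error.

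Section 2 recalls the surrounding method and defines the two-row rule. Section 3 contains the theorems and their proofs. Section 4 tests their sharpness on examples, and Section 5 concludes.

\section{The two-row randomized surrounding method}

We first fix the notation and recall the existing method. Let $a_i^T$ be the $i$th row of $A$, and put
\[
u_i=\frac{a_i}{\|a_i\|},\quad \beta_i=\frac{b_i}{\|a_i\|},\quad p_i=\frac{\|a_i\|^2}{\|A\|_F^2},\quad c_{ij}=u_i^Tu_j,\quad S=\sum_ip_iu_iu_i^T=\frac{A^TA}{\|A\|_F^2}.
\]
Then $\tr S=1$, and the smallest eigenvalue of $S$ is $\mu=\kappa^{-2}\le 1/n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of an operator, and $C$ denotes absolute constants that may change from line to line. For a rank-deficient matrix, everything below holds in the row space, with $n$ the rank, $\sigma_{\min}$ the smallest nonzero singular value and $x_*$ the solution nearest to the initial guess.

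The \emph{one-row rule} of \cite{St,YLZ} draws $i$ with probability $p_i$ and reflects through $u_i^Tx=\beta_i$. This multiplies the error by $I-2u_iu_i^T$, whose mean is $\mathcal L=I-2S$, with $\|\mathcal L\|=1-2\mu$. Let $x_{k+1}$ be the average of $q$ consecutive points starting from $x_k$. The proof of \cite[Theorem 3.1]{YLZ} gives, conditionally on $x_k$,
\begin{equation}\label{eq:YLZ}
\frac{\E\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}\le\frac1q+\frac2{q^2}\sum_{l=1}^{q-1}(q-l)\|\mathcal L\|^l\le\frac{\kappa^2-1}{q}.
\end{equation}

Every linear combination of two equations is also satisfied by $x_*$. The \emph{two-row rule} draws two rows independently, and reflects either through a hyperplane bisecting them or through a uniformly random member of the pencil they span.

\begin{algorithm}[H]
\caption{Restarted two-row randomized surrounding algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, initial guess $x_0$, cycle length $q$.
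\For{$k=0,1,2,\ldots$}
\State $y_0=x_k$
\For{$s=1,\ldots,q-1$}
\State Draw $i,j$ independently from $(p_1,\ldots,p_m)$ and set $c=c_{ij}$
\State With probability $|c|$, take a \emph{bisector step}:
\[(w,\beta)=\big[(u_i,\beta_i)+\operatorname{sign}(c)(u_j,\beta_j)\big]\big/\sqrt{2+2|c|}\]
\State Otherwise take a \emph{pencil step}, with $\phi$ uniform on $[0,2\pi)$:
\[(w,\beta)=\cos\phi\,(u_i,\beta_i)+\sin\phi\,\big[(u_j,\beta_j)-c(u_i,\beta_i)\big]\big/\sqrt{1-c^2}\]
\State $y_s=y_{s-1}+2(\beta-w^Ty_{s-1})w$
\EndFor
\State $x_{k+1}=\frac1q\sum_{s=0}^{q-1}y_s$
\EndFor
\end{algorithmic}
\end{algorithm}

In both cases $\|w\|=1$ and $w^Tx_*=\beta$, and a step costs $O(n)$ operations. Let $P$ be the orthogonal projector onto $\operatorname{span}(u_i,u_j)$ and let $\bar w$ be the normal used in the bisector step. Then
\[
\E[ww^T\mid i,j]=|c|\,\bar w\bar w^T+\tfrac12(1-|c|)P=\tfrac12(u_iu_i^T+u_ju_j^T),
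\]
because both sides have eigenvalue $(1+|c|)/2$ on $\bar w$ and $(1-|c|)/2$ on its orthogonal complement in the span. Hence
\begin{equation}\label{eq:mean}
\E(I-2ww^T)=\mathcal L.
\end{equation}
The proof of \eqref{eq:YLZ} uses only independence, orthogonality and this mean, so \eqref{eq:YLZ} also holds for Algorithm \ref{alg}. When $A=I$ and $i\ne j$, a step acts on the sphere exactly as a step of Kac's walk.

\section{Convergence analysis}

Let $H,H_1,H_2,\ldots$ be independent copies of the Householder matrix $I-2ww^T$ of the two-row rule, and set
\[
Q_t=H_t\cdots H_1,\qquad Q_0=I,\qquad z_t=Q_tz_0,\qquad \|z_0\|=1.
\]
Within a cycle, $z_t$ is the normalized error $(y_t-x_*)/\|y_0-x_*\|$. For $|c_{ij}|<1$, the rotations of the plane $\operatorname{span}(u_i,u_j)$ are $\exp(\theta J_{ij})$, where
\[
J_{ij}=\frac{u_iu_j^T-u_ju_i^T}{\sqrt{1-c_{ij}^2}}.
\]
We may therefore write
\begin{equation}\label{eq:param}
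H_s=H_s^0\exp(\theta_sJ_s),
\end{equation}
where the angles $\theta_s$ are uniform on $[0,2\pi)$ and independent of each other and of the pairs $(H_s^0,J_s)$. In a pencil step $H_s^0=I-2u_iu_i^T$ and $J_s=J_{ij}$. In a bisector step $H_s^0=H_s$ and $J_s=0$.

For a finite-dimensional orthogonal representation $\pi$ of $SO(n)$, let $\Pi_{ij}$ be the average of $\pi(\exp(\theta J_{ij}))$ over $\theta$. It is the orthogonal projector onto the kernel of $d\pi(J_{ij})$. For parallel rows we set $J_{ij}=0$ and $\Pi_{ij}=I$.

The next lemma is the main step. Haah, Liu and Tan \cite{HLT} bound such projectors by a quadratic polynomial in the generator, which leads to a Casimir operator. With a scalar coefficient, this loses a factor that grows with the degree of the representation. We use operator coefficients adapted to the stabilizer of one of the two rows, and lose only a constant.

\begin{lemma}\label{lem:star}
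If $\pi$ has no nonzero fixed vector, then for every row index $j$ and every vector $f$,
\[
D(f):=\sum_ip_i(1-c_{ij}^2)\,\|f-\Pi_{ij}f\|^2\ \ge\ \frac\mu8\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Put $e=u_j$. We use the following classical facts \cite{GW,We}.
\begin{enumerate}
\item[(a)] For a Young diagram $\lambda$ with $d$ boxes, let $W_\lambda$ be the $O(n)$-module of traceless tensors of symmetry type $\lambda$ in $(\R^n)^{\otimes d}$. After complexification, every nontrivial irreducible representation of $SO(n)$ occurs in some $W_\lambda$ where $d\ge1$ and $\lambda$ has $r\le n/2$ rows.
\item[(b)] The Casimir operator $\Omega$, which is minus the sum of the squares of the generators of the coordinate plane rotations, acts on $W_\lambda$ as $\sum_{\square\in\lambda}(n-1+2\operatorname{ct}\square)$. Here $\operatorname{ct}\square$ is the column index of the box minus its row index.
\item[(c)] Under the stabilizer $O(n-1)$ of $e$, the space $W_\lambda$ is an orthogonal sum of isotypic components $W_{\lambda\nu}$, labeled by diagrams $\nu\subseteq\lambda$. The component $W_{\lambda\lambda}$, which may be zero, lies in $(e^\perp)^{\otimes d}$.
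\end{enumerate}
The claimed inequality passes to complexifications, subrepresentations and direct sums. By (a), we may thus take $f\in W_\lambda$.

\emph{Step 1: removing the dependence on the rows.} For $a\perp e$, let $L_a=d\pi(ea^T-ae^T)$. This operator is skew-symmetric and linear in $a$. Write $L_1,\ldots,L_{n-1}$ for its values on an orthonormal basis of $e^\perp$. The vectors $g_i=u_i-c_{ij}e$ satisfy
\[
\|g_i\|^2=1-c_{ij}^2,\qquad L_{g_i}\Pi_{ij}=0,\qquad \sum_ip_ig_ig_i^T\succeq\mu I\ \text{ on }e^\perp.
\]
Let $B$ be a linear map with $\|BL_a\|^2\le\gamma$ for all unit vectors $a\perp e$. Then $\|BL_{g_i}f\|^2\le\gamma\|g_i\|^2\|f-\Pi_{ij}f\|^2$. Since $a\mapsto\|BL_af\|^2$ is a positive semidefinite quadratic form, summing over $i$ gives
\begin{equation}\label{eq:lin}
\gamma D(f)\ \ge\ \sum_ip_i\|BL_{g_i}f\|^2\ \ge\ \mu\sum_{l=1}^{n-1}\|BL_lf\|^2 .
\end{equation}
Write $f=h+f'$ with $h\in W_{\lambda\lambda}$ and $f'\perp W_{\lambda\lambda}$. We shall bound $f'$ and $h$ with two choices of $B$.

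\emph{Step 2: the operator $\Delta=-\sum_lL_l^2$.} We have $\Delta=\Omega-\Omega'$, where $\Omega'$ is the Casimir operator of the stabilizer. By (b), $\Delta$ acts on $W_{\lambda\nu}$ as the scalar
\[
\alpha_\nu=d+\sum_{\square\in\lambda\setminus\nu}(n-2+2\operatorname{ct}\square).
\]
Every summand is at least $n-2r\ge0$, and $d\ge r$. Therefore
\begin{equation}\label{eq:alpha}
\alpha_\lambda=d,\qquad \alpha_\nu\ge\max\{d,n/2\}\quad(\nu\ne\lambda).
\end{equation}
Also by (b), the value of $\Omega'$ on $W_{\lambda\nu}$ is at most $(n-2)d+d(d-1)\le(n-2)\alpha_\nu+\alpha_\nu^2$.

The commutators $G_{kl}=[L_k,L_l]$ generate the coordinate plane rotations of $e^\perp$. They satisfy $[G_{kl},L_k]=L_l$ for $k\ne l$, and $\sum_{k,l}L_lL_kG_{kl}=-\sum_{k<l}G_{kl}^2=\Omega'$. Summing the identity
\[
L_lL_k^2L_l=L_l^2L_k^2+2L_lL_kG_{kl}+L_l[G_{kl},L_k]
\]
over $k$ and $l$ gives the Bochner-type formula
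\begin{equation}\label{eq:bochner}
\sum_lL_l^T\Delta L_l=\Delta^2+2\Omega'-(n-2)\Delta .
\end{equation}

\emph{Step 3: the part $f'$.} Let $g\in W_{\lambda\nu}$ with $\nu\ne\lambda$. By \eqref{eq:alpha} and \eqref{eq:bochner},
\[
\sum_l\|\Delta^{1/2}L_lg\|^2\le\big(3\alpha_\nu^2+(n-2)\alpha_\nu\big)\|g\|^2\le5\alpha_\nu^2\|g\|^2 .
\]
Since $\sum_l\|L_lg\|^2=\alpha_\nu\|g\|^2$, the Cauchy--Schwarz inequality yields $\sum_l\|\Delta^{-1/2}L_lg\|^2\ge\|g\|^2/5$. The positive semidefinite operator $\sum_lL_l^T\Delta^{-1}L_l$ commutes with $O(n-1)$, so it preserves each $W_{\lambda\nu}$. Hence
\[
\sum_l\|\Delta^{-1/2}L_lf\|^2\ge\tfrac15\|f'\|^2 .
\]
Any unit vector $a\perp e$ belongs to an orthonormal basis of $e^\perp$, so $L_aL_a^T\preceq\Delta$. Thus \eqref{eq:lin} applies with $B=\Delta^{-1/2}$ and $\gamma=1$, and gives $\mu\|f'\|^2\le5D(f)$.

\emph{Step 4: the part $h$.} Split each factor of $(\R^n)^{\otimes d}$ as $\R e\oplus e^\perp$, and let $P_k$ project onto the tensors with exactly $k$ factors in $\R e$. On the whole tensor space $L_a=U_a-U_a^T$, where $U_a$ is the sum over the $d$ positions of the map $ea^T$ acting in that position. The operator $U_a$ raises $k$ by one. Each set of $k$ positions is contained in $d-k$ sets of size $k+1$, and each set of size $k+1$ contains $k+1$ sets of size $k$. For a unit vector $a$, the Cauchy--Schwarz inequality therefore gives $\|U_aP_k\|^2\le(k+1)(d-k)$, and so
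\[
\|P_1L_a\|^2=\|L_aP_1\|^2\le\|U_aP_1\|^2+\|U_aP_0\|^2\le3d .
\]
By (c), $P_1L_lh=L_lh$, and hence $\sum_lL_l^TP_1L_lh=\Delta h=dh$. The operator on the left is positive semidefinite and $f'\perp h$, so $\sum_l\|P_1L_lf\|^2\ge d\|h\|^2$. Now \eqref{eq:lin} with $B=P_1$ and $\gamma=3d$ gives $\mu\|h\|^2\le3D(f)$. Adding this to the bound of Step 3 proves the lemma.
\end{proof}

By the spectral gap of $z_t$ we mean one minus the norm of its transition operator on the mean-zero functions in $L^2(\mathbb S^{n-1})$. Since $\det Q_t=(-1)^t$, the spectral gap of $Q_t$ is defined in the same way on the functions in $L^2(O(n))$ that are orthogonal to both $1$ and $\det$.

\begin{theorem}\label{th:gap}
For the two-row rule, $\|\E\pi(H)\|\le1-1/(16\kappa^2)$ in every finite-dimensional orthogonal representation $\pi$ of $O(n)$ without nonzero $SO(n)$-fixed vectors. The spectral gaps of $z_t$ and of $Q_t$ both satisfy
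\[
\frac{\sigma_{\min}^2}{16\|A\|_F^2}\ \le\ \mathrm{gap}\ \le\ \frac{2\sigma_{\min}^2}{\|A\|_F^2}.
\]
\end{theorem}

\begin{proof}
Since $1-|c|\ge(1-c^2)/2$, averaging Lemma \ref{lem:star} over $j$ gives
\begin{equation}\label{eq:dir}
\sum_{i,j}p_ip_j(1-|c_{ij}|)\|f-\Pi_{ij}f\|^2\ge\frac\mu{16}\|f\|^2 .
\end{equation}
By \eqref{eq:param}, the conditional mean of $\pi(H)$ in a pencil step is $\pi(I-2u_iu_i^T)\Pi_{ij}$, and these two factors commute. Hence
\[
|\langle f,\E\pi(H)f\rangle|\le\sum_{i,j}p_ip_j\Big(|c_{ij}|\,\|f\|^2+(1-|c_{ij}|)\|\Pi_{ij}f\|^2\Big)\le\Big(1-\frac\mu{16}\Big)\|f\|^2 .
\]
The operator $\E\pi(H)$ is symmetric because $H^2=I$, and the first claim follows. The Peter--Weyl theorem then gives the lower bound for both gaps. If $Sv=\mu v$ with $v\neq0$, then by \eqref{eq:mean} the functions $v^Tz$ and $v^TQv$ are eigenfunctions with eigenvalue $1-2\mu$. This gives the upper bound.
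\end{proof}

Let $z$ be uniform on the sphere. The projection of $z_0^{\otimes d}$ onto the $SO(n)$-fixed tensors is $\E z^{\otimes d}$, which is fixed by all of $O(n)$. Theorem \ref{th:gap} thus implies, for every tensor $T$ of any order $d$ and every $z_0$,
\begin{equation}\label{eq:mom}
\big|\E\langle T,z_t^{\otimes d}\rangle-\E\langle T,z^{\otimes d}\rangle\big|\le\|T\|_F\,e^{-\mu t/16}.
\end{equation}

A spectral gap alone does not bound the total variation distance from a fixed start, whose law has no density. For this we use integration by parts in the angles. The argument combines an infinitesimal form of Oliveira's coupling \cite{Ol}, written as a control in the manner of Hairer and Mattingly \cite{HM}, with a smoothing step from Malliavin calculus. A two-stage scheme of this kind was used for Kac's walk in \cite{PS26}.

Let $\mathcal M$ be $\mathbb S^{n-1}\subset\R^n$, or $SO(n)\subset\R^{n\times n}$ with the Frobenius inner product. In the next lemma, elements of the ambient space are treated as vectors. For $X\in\mathcal M$, define
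\[
Y_s=Q_{s-1}^TJ_sQ_{s-1},\qquad v_s=Y_sX .
\]
Then $v_s$ is tangent to $\mathcal M$ at $X$, has length at most $\sqrt2$, and does not depend on $\theta_s,\theta_{s+1},\ldots$. We call numbers $\eta_s\in[0,n]$ \emph{admissible} if $\eta_s$ is a measurable function of $s$ and $v_s$, and $\eta_s\|v_s\|^2\le1$. They define a contraction of the tangent space at $X$,
\[
Z_N=(I-\eta_Nv_Nv_N^T)\cdots(I-\eta_1v_1v_1^T).
\]

\begin{lemma}\label{lem:tv}
Let $N\ge2$ be even. Suppose that for every $X\in\mathcal M$ there are admissible numbers with $\E\|Z_N\|\le\rho$. Then for every $X\in\mathcal M$, the total variation distance between the law of $Q_{2N}X$ and the uniform distribution on $\mathcal M$ is at most $C(nN)^5\rho$.
\end{lemma}

\begin{proof}
For a smooth function $f$ on $\mathcal M$, put $F=f(Q_NX)$ and $\mathcal Pf(X)=\E F$. Write $\partial_\delta$ for the derivative in $X$ along a tangent vector $\delta$. By \eqref{eq:param}, $\partial Q_N/\partial\theta_s=Q_NY_s$, so
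\begin{equation}\label{eq:ibp}
\partial F/\partial\theta_s=\partial_{v_s}F .
\end{equation}

\emph{Contraction.} We have $\delta-Z_N\delta=\sum_sh_sv_s$, where $h_s=\eta_sv_s^TZ_{s-1}\delta$ does not depend on $\theta_s$. Integrating \eqref{eq:ibp} over $\theta_s$ gives $\E[h_s\partial_{v_s}F]=0$. Thus $\partial_\delta\mathcal Pf=\E\,\partial_{Z_N\delta}F$, and
\begin{equation}\label{eq:lip}
\sup\|\nabla\mathcal Pf\|\le\rho\,\sup\|\nabla f\| .
\end{equation}

\emph{Smoothing.} Let $\Gamma$ be $\sum_{s\le N}v_sv_s^T$ plus the projector onto the normal space at $X$. Telescoping the product $Z_N$ from the other end gives, for tangent $\delta$,
\[
\|\delta-Z_N\delta\|\le\sum_s\eta_s\|v_s\|\,|v_s^T\delta|\le\big(nN\,\delta^T\Gamma\delta\big)^{1/2}.
\]
Set $\zeta=1/(8nN)$. Then $\|Z_N\|\le1/2$ implies $\Gamma\succeq2\zeta I$, so the latter holds with probability at least $1-2\rho$.

Fix a smooth function $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\chi=\det\psi(\Gamma/\zeta)$. Assume $|f|\le1$ and let $G(X)=\E[\chi F]$. Then $G$ is smooth and $|\mathcal Pf-G|\le2\rho$. For a unit tangent vector $\delta$, define $\tilde h_s=\chi\,v_s^T\Gamma^{-1}\delta$, with the value $0$ where $\chi=0$. Then $\sum_s\tilde h_sv_s=\chi\delta$. By \eqref{eq:ibp} and integration by parts in the angles,
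\[
\partial_\delta G=\E\Big[F\Big(\partial_\delta\chi-\sum_s\frac{\partial\tilde h_s}{\partial\theta_s}\Big)\Big].
\]
The derivative $\partial Y_s/\partial\theta_r$ is $[Y_s,Y_r]$ for $r<s$ and zero otherwise. Hence each first derivative of $\Gamma$, in one angle or along $\delta$, has norm at most $CN$. The matrix $\Gamma$ has at most $n^2$ eigenvalues, so by Weyl's inequality the corresponding derivatives of $\chi$ are at most $Cn^2N/\zeta$. On the support of $\chi$ we have $\|\Gamma^{-1}\|\le1/\zeta$, so $|\partial\tilde h_s/\partial\theta_s|\le Cn^2N/\zeta^2$. It follows that $\|\nabla G\|\le C(nN)^4$.

Finally, $\mathcal M$ is connected and has diameter at most $\pi\sqrt n$. By \eqref{eq:lip}, the oscillation of $\mathcal P^2f=\mathcal PG+\mathcal P(\mathcal Pf-G)$ is at most $C\sqrt n(nN)^4\rho+4\rho$. The functions $\mathcal P^2f$ and $f$ have the same uniform mean. Taking the supremum over $f$ finishes the proof.
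\end{proof}

We can now estimate the time that the points need to surround the solution.

\begin{theorem}\label{th:sphere}
For the two-row rule, let $d(t)$ be the supremum over $z_0$ of the total variation distance between the law of $z_t$ and the uniform distribution on $\mathbb S^{n-1}$. Then $d(t)\ge\frac12(1-2\kappa^{-2})^t$ for all $t$, and for $0<\varepsilon\le1/2$,
\[
d(t)\le\varepsilon\qquad\text{whenever}\qquad t\ge C\kappa^2\log^2(\kappa/\varepsilon).
\]
\end{theorem}

\begin{proof}
If $Sz_0=\mu z_0$, then $\E z_0^Tz_t=(1-2\mu)^t$. The function $z\mapsto z_0^Tz$ is bounded by $1$ and has uniform mean $0$, which proves the lower bound.

For the upper bound, let $r\ge22\log(\kappa/\varepsilon)$ be an even integer, and set
\[
\tau=\lceil32\kappa^2\log n\rceil,\qquad \alpha=\frac\mu{6r},\qquad R=\Big\lfloor\frac r{2\alpha\tau}\Big\rfloor,\qquad N=r\tau+2\tau R .
\]
Since $n\le\kappa^2$, we have $\tau\le3r\kappa^2$. Consequently
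\[
2\alpha\tau\le1,\qquad r-1\le2\alpha\tau R\le r,\qquad N\le9r^2\kappa^2,\qquad e^{-\mu\tau/16}\le n^{-2}.
\]
We apply Lemma \ref{lem:tv} with $X=z_0$, after drawing two consequences from \eqref{eq:mom}.

First, let $P$ project onto a fixed plane. For $t\ge r\tau$,
\[
\E\|Pz_t\|^{2r}\le\frac{2^rr!}{n^r}+2^{r/2}n^{-2r}\le2\Big(\frac{2r}n\Big)^r .
\]
We have $\|v_s\|=\|J_sz_{s-1}\|$, and $J_s$ is independent of $z_{s-1}$. Markov's inequality gives
\begin{equation}\label{eq:flat}
\Prob\big(\|v_s\|^2>6r/n\big)\le2\cdot3^{-r}\qquad(s>r\tau).
\end{equation}

Second, for $t\ge\tau$ the variable $\omega=n\,z_t^TSz_t$ satisfies $\E\omega\ge1-1/n\ge2/3$ and $\E\omega^2\le3+1=4$. Because $3\min\{\omega,1\}\ge\omega-\omega^2/12$, we obtain for every start
\begin{equation}\label{eq:xi}
\E\xi_t\ge\tfrac19\quad(t\ge\tau),\qquad\text{where }\ \xi_t=\min\{1,\,n\,z_t^TSz_t\}.
\end{equation}
Cut $\Xi=\sum_{t=r\tau}^{N-1}\xi_t$ into $R$ blocks of $2\tau$ terms. By the Markov property and \eqref{eq:xi}, each block has conditional mean at least $\tau/9$ given the history up to its first index. Using $e^{-x}\le1-x/2$ on $[0,1]$ for each block, we get
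\begin{equation}\label{eq:Xi}
\E e^{-\alpha\Xi}\le e^{-\alpha\tau R/18}\le e^{-(r-1)/36}.
\end{equation}

Choose $\eta_s=n/(6r)$ if $s>r\tau$ and $\|v_s\|^2\le6r/n$, and $\eta_s=0$ otherwise. These numbers are admissible. For a unit vector $\delta\perp z_0$, put $\delta_s=Z_s\delta$. Then
\[
\|\delta_s\|^2\le\|\delta_{s-1}\|^2-\eta_s(v_s^T\delta_{s-1})^2 .
\]
Let $\mathcal F_{s-1}$ be the history of the first $s-1$ steps. Write $z=z_{s-1}$ and $g=Q_{s-1}\delta_{s-1}$, so that $g\perp z$ and $v_s^T\delta_{s-1}=g^TJ_sz$. Then
\begin{align*}
\E\big[(v_s^T\delta_{s-1})^2\mid\mathcal F_{s-1}\big]
&=\sum_{i,j}\frac{p_ip_j}{1+|c_{ij}|}\big(u_i^Tg\;u_j^Tz-u_j^Tg\;u_i^Tz\big)^2\\
&\ge(z^TSz)(g^TSg)-(z^TSg)^2\\
&=(z^TSz)\min_{x\in\R}\,(g-xz)^TS(g-xz)\ \ge\ \mu\,(z^TSz)\|g\|^2 .
\end{align*}
Since $|v_s^T\delta_{s-1}|\le1$, it follows for $s>r\tau$ that
\[
\E\big[\|\delta_s\|^2\mid\mathcal F_{s-1}\big]\le e^{-\alpha\xi_{s-1}}\|\delta_{s-1}\|^2+n\,\Prob\big(\|v_s\|^2>6r/n\mid\mathcal F_{s-1}\big).
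\]
Multiply by $\exp(\alpha\sum_{t=r\tau}^{s-1}\xi_t)$, which is $\mathcal F_{s-1}$-measurable and at most $e^r$. Taking expectations, summing over $s$ and using \eqref{eq:flat}, we find
\[
\E\big[\|\delta_N\|^2e^{\alpha\Xi}\big]\le1+2nN(e/3)^r\le3nN .
\]
By \eqref{eq:Xi} and the Cauchy--Schwarz inequality, $\E\|\delta_N\|\le\sqrt{3nN}\,e^{-(r-1)/72}$. Summing over an orthonormal basis of the tangent space bounds $\E\|Z_N\|$ by $n$ times this quantity. Lemma \ref{lem:tv} now gives
\[
d(2N)\le C(nN)^7e^{-r/72}\le C(r^2\kappa^4)^7e^{-r/72}.
\]
This is at most $\varepsilon$ for some even $r\le C\log(\kappa/\varepsilon)$ in the allowed range. Since $d(t)$ is nonincreasing and $2N\le18r^2\kappa^2$, the theorem follows.
\end{proof}

Theorems \ref{th:gap} and \ref{th:sphere} establish both directions of \eqref{eq:equiv} for the two-row rule. By the Markov property, $K$ iterates taken $C\kappa^2\log^2(\kappa/\varepsilon)$ steps apart, starting at that time, are within $K\varepsilon$ in total variation of $K$ independent uniform points on the sphere. Steinerberger's problem of locating the center from points on the sphere \cite[Section 1.3]{St} can thus be supplied with such points for any matrix.

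We turn to the whole product $Q_t$, which describes the walks from all initial guesses at once.

\begin{theorem}\label{th:group}
For the two-row rule and $0<\varepsilon\le1/2$, the law of $Q_t$ is within $\varepsilon$ in total variation of the uniform distribution on $\{Q\in O(n):\det Q=(-1)^t\}$ whenever
\[
t\ge Cn\kappa^2\log(\kappa/\varepsilon).
\]
\end{theorem}

\begin{proof}
Identify the tangent space at $X\in SO(n)$ with the space $\so(n)$ of skew-symmetric matrices through $W\mapsto WX$. Then $v_s$ becomes $Y_s$, and $\eta_s=1/2$ is admissible. Define independent operators on $\so(n)$ by
\[
T_sW=H_s\big(W-\tfrac12\langle J_s,W\rangle J_s\big)H_s .
\]
They are symmetric because $H_sJ_sH_s=-J_s$. By induction, $Q_N(Z_NW)Q_N^T=T_N\cdots T_1W$. Let $\mathcal T(M)=\E[T_1MT_1]$. This map is self-adjoint on the space of symmetric operators $M$ on $\so(n)$ with the Frobenius inner product, and
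\begin{equation}\label{eq:ZT}
\E\|Z_N\|_F^2=\langle I,\mathcal T^NI\rangle\le n^2\|\mathcal T\|^N .
\end{equation}

The group $O(n)$ acts on these operators by conjugation. Let $\mathcal C_{ij}M$ be the compression of $M$ to the orthogonal complement of $J_{ij}$. Then $\mathcal C_{ij}$ is an orthogonal projector, and it commutes with $\Pi_{ij}$ and with the action of $I-2u_iu_i^T$. As in the proof of Theorem \ref{th:gap},
\[
|\langle M,\mathcal TM\rangle|\le\|M\|_F^2-\Lambda,\qquad \Lambda=\sum_{i,j}p_ip_j(1-|c_{ij}|)\|M-\Pi_{ij}\mathcal C_{ij}M\|_F^2 .
\]
Write $M=M_0+M_1$, where $M_0$ is the $SO(n)$-invariant part. Each squared norm in $\Lambda$ is at least $\|M-\Pi_{ij}M\|_F^2$, so \eqref{eq:dir} gives
\[
\|M_1\|_F^2\le16\Lambda/\mu .
\]
Each squared norm is also at least $\|M-\mathcal C_{ij}M\|_F^2\ge\frac12\|MJ_{ij}\|_F^2$. For $W\in\so(n)$,
\[
\sum_{i,j}p_ip_j(1-|c_{ij}|)\tfrac12\langle J_{ij},W\rangle^2\ge\sum_{i,j}p_ip_j(u_i^TWu_j)^2=\tr(W^TSWS)\ge\mu\langle W,KW\rangle,
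\]
where $KW=(SW+WS)/2$. Applying this to the images under $M$ of an orthonormal basis gives $\Lambda\ge\mu\tr(MKM)$.

The eigenvalues of $K$ are the averages of two eigenvalues of $S$ with distinct indices, so $0\preceq K\preceq I/2$. The average of $S$ over conjugation by $SO(n)$ is $I/n$, and hence the same is true of $K$. Therefore
\[
\frac{\|M_0\|_F^2}n=\tr(M_0KM_0)\le2\tr(MKM)+2\tr(M_1KM_1)\le\frac{18\Lambda}\mu .
\]
Altogether $\|M\|_F^2\le(18n+16)\Lambda/\mu\le24n\Lambda/\mu$, and so $\|\mathcal T\|\le1-\mu/(24n)$.

By \eqref{eq:ZT} and Lemma \ref{lem:tv}, the total variation distance at time $2N$ is at most $C(nN)^6e^{-N/(48n\kappa^2)}$. Since $n\le\kappa^2$, this is at most $\varepsilon$ for some even $N\le Cn\kappa^2\log(\kappa/\varepsilon)$. Each further step maps the uniform distribution on one component of $O(n)$ to that on the other, so it cannot increase the distance.
\end{proof}

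Two consequences relate these results to \cite{YLZ}. The first replaces the largest eigenvalue $\kappa^2$ of $S^{-1}$ in \eqref{eq:YLZ} by the average eigenvalue when the cycles are long.

\begin{corollary}\label{cor:restart}
For Algorithm \ref{alg}, conditionally on any $x_k\ne x_*$,
\[
\left|\frac{\E\|x_{k+1}-x_*\|^2}{\|x_k-x_*\|^2}-\frac1q\Big(\frac{\|A\|_F^2\|A^\dagger\|_F^2}n-1\Big)\right|\le\frac{35\,\kappa^4\log n}{q^2}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mean}, the ratio equals
\[
\frac1{q^2}\sum_{s=0}^{q-1}\E\,z_s^T\Big(I+2\sum_{l=1}^{q-1-s}\mathcal L^l\Big)z_s=\frac1{q^2}\sum_{s=0}^{q-1}\E\,z_s^T\big(S^{-1}-I-\mathcal L^{q-s}S^{-1}\big)z_s .
\]
The terms containing $\mathcal L^{q-s}$ sum to at most $\kappa^4/2$ in absolute value. By \eqref{eq:mom}, the trace norm of $\E z_sz_s^T-I/n$ is at most $\min\{2,\sqrt n\,e^{-\mu s/16}\}$. Splitting at $s=\lceil8\kappa^2\log n\rceil$ shows that these bounds sum to at most $\kappa^2(16\log n+17)$. The claim follows from $\|S^{-1}-I\|\le\kappa^2$ and $\tr S^{-1}=\|A\|_F^2\|A^\dagger\|_F^2$.
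\end{proof}

The second consequence concerns the unmodified rule. Let $\vartheta_{ij}=\arccos|c_{ij}|$ be the angle between two hyperplanes.

\begin{corollary}\label{cor:one}
For the one-row rule and $d\ge1$, the largest eigenvalue of the transition operator on the mean-zero polynomials of degree at most $d$ on the sphere lies in
\[
\Big[1-\frac2{\kappa^2},\ 1-\frac{\rho_d}{8\kappa^2}\Big],\qquad\text{where}\quad \rho_d=\min_{\vartheta_{ij}\ne0}\ \min_{1\le l\le d}\frac{\sin^2(l\vartheta_{ij})}{\sin^2\vartheta_{ij}} .
\]
In particular, $\rho_d=1$ if all the angles are at most $\pi/(d+1)$.
\end{corollary}

\begin{proof}
Let $R_i$ be the action of $I-2u_iu_i^T$ on these polynomials. The product $R_iR_j$ is induced by a plane rotation through $\pm2\vartheta_{ij}$, and the polynomials contain only the frequencies $|l|\le d$ in that plane. Hence
\[
\|R_if-R_jf\|^2=\|f-R_iR_jf\|^2\ge4\rho_d(1-c_{ij}^2)\|f-\Pi_{ij}f\|^2 .
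\]
For independent $i$ and $j$, the mean of the left side is at most $2\E\|R_if-f\|^2=4\langle f,(I-\E R_i)f\rangle$. Lemma \ref{lem:star} gives the upper end of the interval, and linear functions give the lower end.
\end{proof}

\section{Examples}

The following examples show that the rule has to be changed, and how far the bounds could be improved. They are analytical, and no numerical experiments are reported.

\medskip\noindent{\bf Example 1.} Let $A=I$, so that $\kappa^2=n$ is as small as possible. The one-row rule only changes signs of coordinates, and the square of each coordinate is invariant. Its gap on quadratic polynomials is therefore zero. By continuity, this gap is arbitrarily small on a whole neighborhood of $I$, while $\kappa^2$ stays close to $n$. Thus no positive lower bound in terms of $n$ and $\kappa$ holds for the one-row rule, even for generic matrices. Moreover, for every matrix the one-row walk stays in a countable set, so its total variation distance from the uniform distribution is always $1$.

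\medskip\noindent{\bf Example 2.} For any $0<\mu\le1/n$, let $A$ be diagonal with
\[
S=\operatorname{diag}\big(1-(n-1)\mu,\ \mu,\ \ldots,\ \mu\big),
\]
so that $\kappa^2=1/\mu$. Run the two-row rule for $t$ steps, and let $U$ count the indices among $2,\ldots,n$ that were never drawn. Then $\E U=(n-1)(1-\mu)^{2t}$, and $\operatorname{Var}U\le\E U$ by negative correlation. If $U>0$, then $z_t$ shares a coordinate with $z_0$, which is a null event for the uniform distribution. Hence
\[
d(t)\ge1-\frac1{(n-1)(1-\mu)^{2t}},
\]
and order $\kappa^2\log n$ steps are necessary on the sphere.

The expected number of pencil steps is at most $2(n-1)\mu t$. With fewer than $n(n-1)/2$ of them, $Q_t$ lies in a fixed null set of $O(n)$ by a dimension count. By Markov's inequality, the distance in Theorem \ref{th:group} is at least $1-4t/(n\kappa^2)$. The factor $n\kappa^2$ in that theorem is therefore optimal for every pair $(n,\kappa)$.

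Finally, suppose that the error is parallel to the last coordinate axis. The one-row rule keeps it on that axis, and its convergence factor is asymptotic to $(\kappa^2-1)/q$ as $q\to\infty$. The same holds for any diagonal matrix whose last entry is the smallest. If that entry is much smaller than all the others, the leading coefficient in Corollary \ref{cor:restart} is smaller by a factor close to $n$.

\medskip\noindent{\bf Example 3.} Let $A$ have independent standard normal entries, as in the first experiment of \cite{YLZ}, with $m\ge2n$. Standard singular value estimates give $\kappa^2\le Cn$ with probability tending to one as $n\to\infty$. The two-row walk then has a spectral gap of order $1/n$. It mixes in $O(n\log^2n)$ steps on the sphere and in $O(n^2\log n)$ steps on the group. The same bounds hold for every matrix with bounded Euclidean condition number. For Kac's walk itself, the results of \cite{PS17,Liu,Ji} are sharper by one logarithm.

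\section{Conclusions}

Reflecting through a suitable random combination of two equations leaves the mean iteration matrix of the surrounding method unchanged, and makes the points surround the solution uniformly. For every matrix of rank at least three, the spectral gap of this walk is $\sigma_{\min}^2/\|A\|_F^2$ up to absolute constants. Its mixing time on the sphere is the reciprocal of this quantity up to logarithmic factors. Steinerberger's equivalence between small singular values and slow mixing thus holds with two rows, although it fails with one. We have not determined the sharp logarithmic factors. In view of Example 2, the natural question is whether $O(\kappa^2\log n)$ steps always suffice on the sphere and $O(n\kappa^2)$ steps on the group.

\begin{thebibliography}{99}\small
\bibitem{CQS} P. Caputo, M. Quattropani and F. Sau, Aldous' spectral gap phenomena in stochastic exchange models, arXiv:2609.10450, 2026.
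\bibitem{CCL} E. A. Carlen, M. C. Carvalho and M. Loss, Determination of the spectral gap for Kac's master equation and related stochastic evolution, Acta Math. 191 (2003), 1--54.
\bibitem{Cim} G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, La Ricerca Scientifica 1 (1938), 326--333.
\bibitem{GW} R. Goodman and N. R. Wallach, Symmetry, Representations, and Invariants, Springer, 2009.
\bibitem{HLT} J. Haah, Y. Liu and X. Tan, Efficient approximate unitary designs from random Pauli rotations, arXiv:2402.05239, 2024.
\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing, Ann. of Math. 164 (2006), 993--1032.
\bibitem{Ja} E. Janvresse, Spectral gap for Kac's model of Boltzmann equation, Ann. Probab. 29 (2001), 288--304.
\bibitem{Ji} Y. Jiang, Resolvent characteristics and quadratic mixing of Kac's walk on $SO(n)$, arXiv:2609.08018, 2026.
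\bibitem{Kac} M. Kac, Foundations of kinetic theory, Proc. Third Berkeley Symp. Math. Statist. Probab., vol. 3, 1956, 171--197.
\bibitem{Kacz} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.
\bibitem{Liu} T. Liu, Kac's walk on rotation matrices mixes in $\Theta(n^2)$ steps: a proof discovered with AI, arXiv:2608.29403, 2026.
\bibitem{Ma} D. K. Maslen, The eigenvalues of Kac's master equation, Math. Z. 243 (2003), 291--331.
\bibitem{NW} D. Needell and R. Ward, Two-subspace projection method for coherent overdetermined systems, J. Fourier Anal. Appl. 19 (2013), 256--269.
\bibitem{Ol} R. I. Oliveira, On the convergence to equilibrium of Kac's random walk on matrices, Ann. Appl. Probab. 19 (2009), 1200--1231.
\bibitem{PS17} N. S. Pillai and A. Smith, Kac's walk on $n$-sphere mixes in $n\log n$ steps, Ann. Appl. Probab. 27 (2017), 631--650.
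\bibitem{PS26} N. S. Pillai and A. Smith, Kac's walk on rotation matrices mixes in $n^2\log n$ steps, arXiv:2604.23828, 2026.
\bibitem{Po} U. Porod, The cut-off phenomenon for random reflections, Ann. Probab. 24 (1996), 74--96.
\bibitem{Sh1} C. Shao, A deterministic Kaczmarz algorithm for solving linear systems, arXiv:2105.07736, 2021.
\bibitem{Sh2} C. Shao, Reflective block Kaczmarz algorithms for least squares, arXiv:2407.19226, 2024.
\bibitem{St} S. Steinerberger, Surrounding the solution of a linear system of equations from all sides, Quart. Appl. Math. 79 (2021), 419--429; arXiv:2009.01757.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.
\bibitem{Va} P. P. Varj\'u, Random walks in compact groups, Doc. Math. 18 (2013), 1137--1175.
\bibitem{We} H. Weyl, The Classical Groups, Princeton University Press, 1939.
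\bibitem{YLZ} J.-F. Yin, N. Li and N. Zheng, Restarted randomized surrounding methods for solving large linear equations, arXiv:2205.01388, 2022.
\end{thebibliography}

\end{document}
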